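\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\collapse}{\mathsf{NP}\subseteq\mathsf{P}/\mathrm{poly}}

\title{A Short Proof of Amplified Hardness for VCG-Based Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that two-player welfare maximization is APX-hard for a class of
succinctly described valuations that is regular, meaning that it has a
few basic closure properties. Dughmi, Fu and Kleinberg proved that, for
constant $k$ and $\eps>0$, no polynomial-time randomized
maximal-in-weighted-range mechanism for $k$ players then achieves
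approximation ratio $1/k+\eps$, unless $\collapse$. We give a short,
self-contained proof by a single direct reduction. It needs no induction
on the number of players and no case analysis of the weights.

The reduction also gives more. For any regular class of succinct
valuations, such a mechanism yields a non-uniform FPTAS for the
two-player problem. Hence APX-hardness can be replaced by strong
NP-hardness.
\end{abstract}

\section{Introduction}\label{sec:intro}

How much welfare can an efficient auction guarantee if it relies on VCG
payments for truthfulness? Such an auction fixes a range of outcomes in
advance and optimizes exactly over that range~\cite{NR07}. With $k$
players, the range in which one player receives everything already
secures a $1/k$ fraction of the optimum. Randomization enlarges the
design space. Dobzinski and Dughmi~\cite{DD09} obtained an FPTAS for
multi-unit auctions by attaching to each allocation a \emph{weight}, the
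probability that it is carried out rather than cancelled. Mechanisms of
this kind are called \emph{maximal in weighted range} (MIWR).

Dughmi, Fu and Kleinberg~\cite{DFK09} showed that, for a broad family of
valuation classes, even a random choice among MIWR mechanisms cannot
improve on $1/k$ by a constant. Most of the length of their proof is
spent on the weights. We show that the weights can be handled by one
chain of inequalities.

\subsection{Our contributions}

We give a new proof of the main theorem of~\cite{DFK09}. Definitions and
the conventions on representing valuations are in
Section~\ref{sec:prelim}.

\begin{theorem}[{\cite[Theorem 3.1]{DFK09}}]\label{thm:main}
Let $\C$ be a regular valuation class whose two-player welfare
maximization problem is APX-hard, and let $k\ge1$ and $\eps>0$ be
constants. If some polynomial-time randomized MIWR algorithm for $k$
players with valuations in $\C$ has expected approximation ratio
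$1/k+\eps$, then $\collapse$.
\end{theorem}

We deduce it from a statement that has no hardness hypothesis.

\begin{theorem}\label{thm:fptas}
Let $\C$ be a regular valuation class, and let $k\ge2$ and $\eps>0$ be
constants. If some polynomial-time randomized MIWR algorithm for $k$
players with valuations in $\C$ has expected approximation ratio
$1/k+\eps$, then two-player welfare maximization over $\C$ has a
non-uniform FPTAS.
\end{theorem}

\subsection{Our techniques}\label{sec:techniques}

Without weights, the method is familiar. A range with a good
approximation ratio must \emph{shatter} a large set $W$ of items, in the
sense that it realizes every division of $W$ between two particular
players. The mechanism then solves two-player instances on $W$ exactly.
With weights the last step fails, because the mechanism may prefer a
poor allocation of high weight to an optimal allocation of low weight.

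Our remedy is to choose more carefully which allocations do the
shattering. Suppose that we place an instance $v$ with optimum $\lambda$
on $W$, and a fixed profile $u$ on other items. The mechanism maximizes
$w\cdot(u(S)+v(S))$ over the weighted allocations $(w,S)$ in its range.
Compare this with the \emph{optimistic objective}
\[
  w\cdot(u(S)+\lambda),
\]
which credits every allocation with solving $v$ optimally. It is an
upper bound on the true objective, it is tight on allocations that are
optimal for $v$, and it depends on $v$ only through $\lambda$. If the
near-maximizers of the optimistic objective shatter $W$, then one of
them is optimal for $v$, so the two objectives have almost the same
maximum. They must then almost coincide at the mechanism's choice, which
says that $w\cdot(\lambda-v(S))$ is small there.

To find $u$ and $W$ we use the following lemma, proved from scratch in
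Appendix~\ref{app:shatter}. The feature we need is that all the
shattering allocations come from inputs that coincide outside one small
block $B$.

\begin{lemma}\label{lem:shatter}
Fix $k\ge2$ and $\gamma>0$. Let $d$ be a sufficiently large integer, and
put $n=d^2$ and $m=d^4$. To each $x:[m]\to[k]$ assign a function
$S_x:[m]\to[k]\cup\{*\}$, and suppose that $S_x$ agrees with $x$ in at
least $(1/k+\gamma)m$ places on average over $x$. Then there are sets
$W\subseteq B\subseteq[m]$ with $|W|=d$ and $|B|=n$, a function
$u:[m]\setminus B\to[k]$, and distinct $a,b\in[k]$, such that every
function $W\to\{a,b\}$ is the restriction of $S_x$ for some $x$ that
extends $u$.
\end{lemma}

\subsection{History of these results}

Papadimitriou, Schapira and Singer~\cite{PSS08} introduced shattering
arguments to this area, and Mossel et al.~\cite{MPSS09} brought them to
combinatorial auctions. Buchfuhrer and Umans~\cite{BU09} obtained the
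$1/k$ bound for deterministic maximal-in-range mechanisms with budgeted
additive valuations. The papers \cite{MPSS09,BU09,DFK09} were later
merged into~\cite{BDF10}. The unweighted theory was simplified and
extended in~\cite{DSS15,QW24}.

For weighted ranges we know of no earlier argument other than that
of~\cite{DFK09}. It inducts on $k$, takes the supremum of the achievable
ratios, and splits the range into weight classes, which are treated in
three cases. It needs shattering among $q$ players for each $q\le k$,
and a theory of ``complexity-defying'' sets of input lengths, since
different lengths may fall into different cases. Randomized mechanisms
need a further amplification step. None of these steps is used here.

Several ingredients are borrowed. From~\cite{DFK09} we take random
perfect valuations and the idea of placing the hard instance next to a
perfect profile. The first step in the proof of Lemma~\ref{lem:shatter},
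passing to a set of items on which there is full agreement, is the
counting argument of~\cite{BU09,DFK09}. Its second step is Natarajan's
version of the Sauer--Shelah lemma~\cite{Nat89,HL95}, which we prove by
Pajor's induction~\cite{Paj85}; the two steps are also combined
in~\cite{DSS15}. The final removal of randomness is
Adleman's~\cite{Adl78}. What is new, to our knowledge, is the optimistic
objective, and the use of a small block to make its near-maximizers
shatter.

\section{Preliminaries}\label{sec:prelim}

\subsection{Combinatorial Auctions}

An \emph{allocation} of items $[m]$ to players $[k]$ is a function
$S:[m]\to[k]\cup\{*\}$, where $*$ marks an unallocated item. A
\emph{valuation} assigns a nonnegative number to each set of items. For
a profile $v=(v_1,\dots,v_k)$ of valuations, the \emph{welfare} of $S$
is $v(S)=\sum_i v_i(S^{-1}(i))$. An algorithm has \emph{expected
approximation ratio} $\alpha$ if on every input its expected welfare is
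at least $\alpha\max_S v(S)$.

\subsection{Valuation Classes}

\begin{definition}[\cite{DFK09}]
A class $\C$ of valuations is \emph{regular} if its members are monotone
and vanish on the empty set, it contains the valuation on a single item
that gives the item value $1$, and it is closed under nonnegative
scaling, relabeling of items, and disjoint union. The disjoint union of
valuations $f$ and $g$ on disjoint sets $M$ and $M'$ is
$(f\oplus g)(T)=f(T\cap M)+g(T\cap M')$.
\end{definition}

A regular class thus contains all additive valuations, and any member
can be extended by worthless items without leaving the class.

\subsection{MIWR and Randomized MIWR}

A \emph{weighted allocation} $(w,S)$, with $w\in[0,1]$, is the lottery
that yields $S$ with probability $w$ and allocates nothing otherwise.

\begin{definition}
A $k$-player algorithm is \emph{MIWR} if for each $m$ there is a set
$\D$ of weighted allocations, its \emph{range}, such that on each
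$m$-item profile $v$ it samples from some $(w,S)\in\D$ that maximizes
$w\cdot v(S)$. An algorithm is \emph{randomized MIWR} if it uses an
additional random string $\rho$ and is MIWR for every fixed $\rho$.
\end{definition}

Replacing $\D$ by its closure preserves the optimality of the
algorithm's choices. We therefore take $\D$ to be compact, so that all
maxima below are attained.

\subsection{Technical Assumptions for the Main Result}\label{sec:model}

We work in the computational model of~\cite{DFK09}. Valuations are
\emph{succinct}: they are given by descriptions from which their
rational values can be computed in polynomial time. As the reduction
in~\cite{DFK09} also requires, a description of a disjoint union of
scaled and relabeled valuations can be computed in polynomial time from
descriptions of the parts. The \emph{size} of an instance is its length
in bits, which is at least its number of items. All instances that we
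submit to the mechanism have size polynomial in their number of items,
so they are well-behaved in the sense of~\cite{DFK09}.

As in that paper, we use APX-hardness only through its consequence that
$(1-\eta)$-approximation is NP-hard for some constant $\eta>0$. A
\emph{non-uniform FPTAS} is a deterministic algorithm that finds a
$(1-\delta)$-approximate allocation for any instance of size $N$, given
advice that depends only on $N$ and $\delta$, with running time and
advice length polynomial in $N$ and $1/\delta$.

\section{Amplified Hardness for Regular Valuations}\label{sec:proof}

Let $\A$ be an algorithm as in Theorem~\ref{thm:fptas}. Decreasing
$\eps$ if necessary, assume that it is rational and less than $1$. Let
$d\ge16k/\eps^2$ be an integer large enough for Lemma~\ref{lem:shatter}
with $\gamma=\eps/2$, and set
\[
  n=d^2,\qquad m=d^4,\qquad \lambda=\eps m/2 .
\]
We will use $\A$ on $m$ items to approximate two-player instances of
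size at most $d$ within a factor $1-2/d$. Section~\ref{sec:perfect}
finds the shattered set, Section~\ref{sec:embed} embeds an instance in
it, and Section~\ref{sec:main} assembles the algorithm.

\subsection{Perfect Valuations}\label{sec:perfect}

A function $x$ from a subset of $[m]$ to $[k]$ defines a \emph{perfect
profile} of additive valuations: each item $j$ in its domain is worth
$1$ to player $x(j)$, and all other item values are $0$. We denote this
profile by $x$ as well. Its welfare $x(S)$ is the number of items on
which $S$ agrees with $x$.

Let $x:[m]\to[k]$ be uniformly random. The optimal welfare for $x$ is
$m$, so the expected welfare of $\A$ is at least $(1/k+\eps)m$. By
averaging, we can fix $\rho$ so that the resulting range $\D$ on $m$
items satisfies
\begin{equation}\label{eq:avg}
  \E_x\Bigl[\max_{(w,S)\in\D} w\cdot x(S)\Bigr]\ \ge\ (1/k+\eps)m .
\end{equation}
From now on $\A$ runs with this $\rho$. It maximizes over $\D$ on every
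$m$-item input, and \eqref{eq:avg} is the only approximation guarantee
we need.

\begin{lemma}\label{lem:near}
There are a set $W$ of $d$ items, two distinct players $a,b$, and a
perfect profile $u$ with domain disjoint from $W$, for which the
following holds. Let
\[
  H=\max_{(w,S)\in\D} w\cdot(u(S)+\lambda).
\]
For every $y:W\to\{a,b\}$, some $(w',S')\in\D$ has $S'|_W=y$ and
$w'\cdot(u(S')+\lambda)\ge H-n$.
\end{lemma}

\begin{proof}
For each $x:[m]\to[k]$, choose $(w_x,S_x)\in\D$ to maximize
$w\cdot(x(S)+\lambda)$. Then
\[
  x(S_x)+\lambda\ \ge\ w_x\cdot(x(S_x)+\lambda)
  \ \ge\ \max_{(w,S)\in\D} w\cdot x(S),
\]
so \eqref{eq:avg} gives $\E_x[x(S_x)]\ge(1/k+\eps/2)m$. Take
$W,B,u,a,b$ from Lemma~\ref{lem:shatter}. Given $y$, there is an $x$
extending $u$ with $S_x|_W=y$. Since $|B|=n$, every allocation $S$
satisfies $u(S)\le x(S)\le u(S)+n$. Therefore
\[
  w_x\cdot(u(S_x)+\lambda)+n\ \ge\ w_x\cdot(x(S_x)+\lambda)
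  \ =\ \max_{(w,S)\in\D} w\cdot(x(S)+\lambda)\ \ge\ H. \qedhere
\]
\end{proof}

\subsection{Embedding a Two-Player Instance}\label{sec:embed}

Consider a two-player instance over $\C$ with at most $d$ items and
optimal welfare $\OPT$. Identify its players with $a,b$ and its items
with items of $W$. Giving the other players and items value zero, we
obtain a $k$-player profile $v$. Any allocation $S$ of $[m]$ induces an
allocation of the original instance with welfare $v(S)\le\OPT$. For a
guess $t>0$ of the optimum, define the profile
\[
  v^t=u\oplus\frac{\lambda}{t}\,v
\]
player by player, regarding $u$ as a profile on $[m]\setminus W$ and $v$
as a profile on $W$. By regularity its valuations lie in $\C$.

\begin{lemma}\label{lem:embed}
Suppose that $t\le\OPT\le2t$, and let $(w,S)$ maximize $w\cdot v^t(S)$
over $\D$. Then $w\ge\eps/(8k)$ and $v(S)\ge(1-1/d)\,t$.
\end{lemma}

\begin{proof}
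By monotonicity, $\OPT$ is attained by some $y:W\to\{a,b\}$. Let
$(w',S')$ be given by Lemma~\ref{lem:near} for this $y$, so that
$v(S')=\OPT\ge t$. Then
\begin{equation}\label{eq:chain}
  w\cdot v^t(S)\ \ge\ w'\cdot v^t(S')\ \ge\ w'\cdot(u(S')+\lambda)
  \ \ge\ H-n\ \ge\ w\cdot(u(S)+\lambda)-n .
\end{equation}
Cancelling $w\cdot u(S)$ from the two ends leaves
\begin{equation}\label{eq:loss}
  w\lambda\,\bigl(1-v(S)/t\bigr)\ \le\ n .
\end{equation}

It remains to bound $w$ from below. By \eqref{eq:avg}, some weight in
$\D$ is at least $1/k$, so $H\ge\lambda/k$. Since $n\ge4k/\eps$, we have
$n\le\eps n^2/(4k)=\lambda/(2k)$. Hence \eqref{eq:chain} gives
$w\cdot v^t(S)\ge H-n\ge\lambda/(2k)$. As
$v^t(S)\le m+2\lambda\le2m$, it follows that
$w\ge\lambda/(4km)=\eps/(8k)$. Now \eqref{eq:loss} yields
$1-v(S)/t\le16k/(\eps^2n)\le1/d$.
\end{proof}

\subsection{Main Result}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
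Take a two-player instance of size at most $d$. Let $L$ be the larger of
the two players' values for the set of all items, so that
$L\le\OPT\le2L$. If $L=0$, any allocation is optimal. Otherwise, for
each $t=(1+i/d)L$ with $i=0,\dots,d$, run $\A$ on $v^t$ a total of
$r=\lceil8k(d+1)/\eps\rceil$ times, with the fixed string $\rho$ and
with fresh coins for the lottery. Among all the allocations obtained,
return the best one for $v$.

The largest guess $t\le\OPT$ satisfies $t\ge(1-1/d)\OPT$ and
$\OPT\le2t$. By Lemma~\ref{lem:embed}, each run with this guess returns,
with probability at least $\eps/(8k)$, an allocation $S$ with
\[
  v(S)\ \ge\ (1-1/d)^2\,\OPT\ \ge\ (1-2/d)\,\OPT .
\]
All $r$ runs fail with probability at most $e^{-(d+1)}$. There are fewer
than $2^{d+1}$ instances of size at most $d$, so one setting of the
lottery coins succeeds on all of them.

The advice consists of these coins, the data $W,a,b,u$, and the prefix
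of $\rho$ that $\A$ has time to read. It depends only on $d$. Its length
and the running time are polynomial in $d$. For size $N$ and accuracy
$\delta$, take $d=\max\{N,\lceil2/\delta\rceil,d_0\}$, where
$d_0=d_0(k,\eps)$ is the lower bound on $d$ imposed at the start of this
section.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
No algorithm has ratio above $1$, so we may assume $k\ge2$. Choose
$\eta>0$ such that $(1-\eta)$-approximation of the two-player problem is
NP-hard. Theorem~\ref{thm:fptas} with $\delta=\eta$ achieves this
approximation in polynomial time with polynomial advice. Hence
$\collapse$.
\end{proof}

The same conclusion holds if the two-player problem is strongly NP-hard,
in the sense of being NP-hard on instances whose bundle values are
integers bounded by a polynomial $p(N)$. Indeed, with
$\delta=1/(2p(N)+1)$, Theorem~\ref{thm:fptas} solves such instances
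exactly. Both theorems also hold when $\A$ itself takes polynomial
advice depending on $m$, as in \cite[Theorem 3.2]{DFK09}, since that
advice can be appended to ours.

\appendix

\section{Shattering Results}\label{app:shatter}

Let $B$ be a finite set and let $Y\subseteq[k]^B$. A \emph{cube} of $Y$
consists of a set $J\subseteq B$ and a two-element set $P_j\subseteq[k]$
for each $j\in J$, such that every element of $\prod_{j\in J}P_j$ is the
restriction of a member of $Y$. Its \emph{dimension} is $|J|$. In
particular, a nonempty $Y$ has exactly one cube of dimension $0$.

\begin{lemma}[cf.~\cite{Nat89,HL95,Paj85}]\label{lem:cubes}
Every $Y\subseteq[k]^B$ has at least $|Y|$ cubes.
\end{lemma}

\begin{proof}
Induct on $|B|$; the case $B=\emptyset$ is immediate. Fix $j\in B$. For
$i\in[k]$, let $Y_i$ consist of the restrictions to $B\setminus\{j\}$ of
those $y\in Y$ with $y(j)=i$. By induction, the families $Y_i$ have at
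least $\sum_i|Y_i|=|Y|$ cubes in total, counted with multiplicity.

Consider a cube that belongs to exactly $s\ge1$ of the $Y_i$. It is a
cube of $Y$. For any two of these $s$ indices $i,i'$, adjoining the
coordinate $j$ with $P_j=\{i,i'\}$ gives another cube of $Y$. This makes
$1+\binom{s}{2}\ge s$ cubes of $Y$. Each of them determines the original
cube by deletion of $j$, so none is counted twice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shatter}]
Choose $x:[m]\to[k]$ and an $n$-element set $B\subseteq[m]$ uniformly
and independently. If $S_x$ agrees with $x$ in $A$ places, then the
probability over $B$ that they agree on all of $B$ is
\[
  \binom{A}{n}\Big/\binom{m}{n}\ \ge\
  \left(\frac{\max\{A-n,0\}}{m}\right)^{n}.
\]
The right side is convex and nondecreasing in $A$, and
$n/m=1/n\le\gamma/2$ for large $d$. By Jensen's inequality,
\[
  \Pr_{x,B}\bigl[S_x|_B=x|_B\bigr]\ \ge\ (1/k+\gamma/2)^n .
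\]
Fix $B$ and $u=x|_{[m]\setminus B}$ so that the conditional probability
is at least this large. Let
\[
  Y=\{\,x|_B\ :\ x\text{ extends }u\text{ and }S_x|_B=x|_B\,\}.
\]
Then $|Y|\ge k^n(1/k+\gamma/2)^n\ge(1+\gamma)^{d^2}$.

A cube is specified by listing its pairs $(j,P_j)$. So the number of
cubes of dimension less than $k^2d$ is at most
$(1+nk^2)^{k^2d}=e^{O(d\log d)}$, which is less than $|Y|$ for large
$d$. By Lemma~\ref{lem:cubes}, $Y$ has a cube of dimension at least
$k^2d$. There are fewer than $k^2$ possible sets $P_j$, so some $d$
coordinates of this cube share the same set $\{a,b\}$. Let $W$ consist
of these coordinates. Every function $W\to\{a,b\}$ is the restriction of
a member of $Y$, and hence of $S_x$ for some $x$ extending $u$.
\end{proof}

\end{document}
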